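# On Weighted Iterations of Attracting Mappings: Which Weights Guarantee Weak Convergence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke and Borwein proved that weighted iterations of finitely many averaged mappings with a common fixed point converge weakly, provided the control is intermittent and the positive weights stay away from zero. We determine how much of this survives for their larger class of attracting mappings. If $\sum_n|\lambda^{(n+p)}-\lambda^{(n)}|^2=+\infty$ for every $p\ge1$, where $\lambda^{(n)}$ is the $n$th weight vector, we construct attracting mappings of $\ell_2$, each with the single fixed point $0$, whose iteration does not converge weakly. The condition is exact when the positive weights stay away from zero and every index is used infinitely often. In particular, a product in a prescribed order converges weakly for all attracting mappings with a common fixed point if and only if the order is eventually periodic.

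**Key words.** attracting mapping, counterexample, Fejér monotone sequence, intermittent control, weak convergence, weighted control

## 1. Introduction, preliminaries, and notation

Many algorithms for the convex feasibility problem have the following form.

> Let $D$ be a closed convex subset of a real Hilbert space $X$, and let $T_1,\dots,T_N:D\to D$ be nonexpansive with $C:=\bigcap_i\operatorname{Fix}T_i\neq\emptyset$. Starting from $x^{(0)}\in D$, set
> $$x^{(n+1)}:=A^{(n)}x^{(n)},\qquad A^{(n)}:=\sum_{i=1}^N\lambda_i^{(n)}T_i, \tag{$*$}$$
> where the weights $\lambda_i^{(n)}$ are nonnegative and add up to $1$.

Put $I^{(n)}:=\{i:\lambda_i^{(n)}>0\}$. The control is *singular* if each $I^{(n)}$ is a singleton, and *weighted* if each $I^{(n)}$ contains all indices. It is *intermittent* if, for some $q$, any $q$ consecutive sets $I^{(n)}$ together contain all indices. We call the weights *admissible* if every index lies in infinitely many $I^{(n)}$ and there is $\epsilon>0$ with $\lambda_i^{(n)}\ge\epsilon$ whenever $i\in I^{(n)}$.

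Following Bauschke and Borwein [3, Def. 2.1], a nonexpansive mapping $T$ with fixed points is *attracting* if
$$\|Tx-f\|<\|x-f\|\qquad\text{for all }x\notin\operatorname{Fix}T,\ f\in\operatorname{Fix}T.$$
Among mappings with fixed points, this class contains the averaged ones and the strictly nonexpansive ones. Earlier convergence results for it fall into three groups.

**I. Euclidean spaces.**
*Basic result:* Elsner, Koltracht, and Neumann [8].
*Comments:* Products of finitely many attracting mappings with a common fixed point converge, whatever their order.

**II. Linear mappings in Hilbert space.**
*Basic result:* Amemiya and Ando [1].
*Comments:* The same holds in the weak topology.

**III. Nonlinear mappings in Hilbert space.**
*Basic result:* Bauschke and Borwein [3, Cor. 3.22].
*Comments:* For averaged mappings, all admissible intermittent weights give weak convergence to a point in $C$. Dye and Reich [7] study products under a sequential strengthening of attraction. For one nonexpansive mapping with a fixed point, Bruck [5] showed that weak convergence is equivalent to $T^nx-T^{n+1}x\rightharpoonup0$.

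Groups I and II suggest that "averaged" could be replaced by "attracting" in III. In the language of [3, §3], one would allow the relaxation parameter $2$ whenever the relaxed mappings are attracting. The counterexamples of Genel and Lindenstrauss [9], Hundal [10], Kopecká and Paszkiewicz [11], and Bauschke and Tung [4] do not decide this, because their sequences all converge weakly.

We show that the replacement is impossible, and we find all admissible weights for which it fails. Write $|\cdot|$ for the $\ell_1$-norm on $\mathbb R^N$. Call the weights *nearly periodic* if
$$\sum_n|\lambda^{(n+p)}-\lambda^{(n)}|^2<+\infty\qquad\text{for some integer }p\ge1 .$$

**THEOREM 1.1 (main result).**

(i) *If the weights are not nearly periodic, then there are attracting mappings $T_1,\dots,T_N:\ell_2\to\ell_2$ with $\operatorname{Fix}T_i=\{0\}$, and a starting point, for which $(*)$ does not converge weakly.*

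(ii) *If the weights are admissible and nearly periodic, then $(*)$ converges weakly to a point in $C$ for all attracting mappings with $C\ne\emptyset$ and all starting points.*

The mappings in (i) depend on the weights. Part (i) applies even to some weights that converge to a strictly positive limit (Example 5.2).

In §2 we build the two components of the counterexample. In §3 we assemble them to prove (i); for singular control we also give a shorter, explicit example with strictly nonexpansive mappings. Section 4 proves (ii), which shows that the examples cover every possible case. It also shows that, for admissible intermittent weights, the iterates still converge weakly in density. Section 5 treats concrete weights.

We use three published results.

**FACTS 1.2.**

(i) (Kirszbraun–Valentine [13]) *A nonexpansive mapping from a subset of one Hilbert space into another has a nonexpansive extension to the whole space.*

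(ii) ([3, Props. 2.10 and 2.12]) *Compositions, and convex combinations with positive coefficients, of finitely many attracting mappings with a common fixed point are attracting. Their fixed points are exactly the common fixed points.*

(iii) ([3, Thm. 2.16.(ii)]) *Suppose $(x_n)$ is Fejér monotone with respect to a nonempty closed convex set $C$; that is, $\|x_n-c\|$ is nonincreasing for each $c\in C$. Then $(x_n)$ has at most one weak cluster point in $C$, and it converges weakly if all its weak cluster points lie in $C$.*

## 2. Two tools: Reservoirs and compressors

The idea of the counterexample is as follows. One unit of mass is poured again and again into the first of a chain of leaking reservoirs, and these returns prevent weak convergence. A second unit drifts slowly down the chain. On its $j$th trip, the first unit finds reservoir $j$ filled by the second and spills out over a long time. A compressor then uses the variation of the weights to gather the spill into one pulse, ready for the next trip.

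**Reservoirs.** For $r\ge1$, set
$$\delta_r:=10^{-2r-2},\qquad \kappa_1:=1,\qquad \kappa_{r+1}:=\kappa_r+\delta_r<2 .$$
Reservoir $r$ has capacity $\kappa_r$ and a leak rate $\nu_r>0$, to be chosen later. A *state* is a finitely supported sequence $m=(m_r)_{r\ge1}$ with $0\le m_r\le\kappa_r$. Given an input $\mu\ge0$, define the flows $f_r$, the next state $m'$, and the overflow $o$ by
$$f_0:=\mu,\qquad f_r:=\min\{m_r,\nu_r\},\qquad m_r^*:=m_r-f_r+f_{r-1},$$
$$m_r':=\min\{m_r^*,\kappa_r\},\qquad o_r:=m_r^*-m_r' .$$
Mass is conserved. Splitting a number $a$ into $\min\{a,c\}$ and $(a-c)^+$ preserves $\ell_1$-distances, and adding coordinates does not increase them. Hence any two states and inputs satisfy
$$\|m'-\tilde m'\|_1+\|o-\tilde o\|_1\le\|m-\tilde m\|_1+|\mu-\tilde\mu|. \tag{2.1}$$

*Run $j$* starts with reservoir $j$ full and all others empty. At step $k\ge0$ it receives the input $\mu_k:=2^{-k-1}$. We denote its states, flows, and overflows by $m^j(k)$, $f^j(k)$, and $o^j(k)$. Their first $r$ coordinates do not depend on $\nu_{r+1},\nu_{r+2},\dots$, and are the same for all runs $j>r$.

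**LEMMA 2.1 (basic properties of the runs).**

(i) *For each $r$, $\sup_j m_r^j(k)\to0$ as $k\to\infty$, and $o^j_r(k)=0$ for all large $k$.*

(ii) *Given $\nu_1,\dots,\nu_{j-1}$, every sufficiently small $\nu_j$ has the following property, whatever the later leak rates are. In run $j$ only reservoir $j$ overflows, and*
$$\sum_ko_j^j(k)\ge1-\delta_j,\qquad \sum_kf_j^j(k)\ge\kappa_j .$$

*Proof.* (i): Conservation gives $\sum_kf_r^j(k)\le1+\kappa_j$. So eventually $f_r^j(k)<\nu_r$, and then $m_r^j(k)=f_r^j(k)\to0$. This is uniform in $j$, since only the runs $j\le r+1$ need be considered. Overflow at step $k$ forces $m_r^j(k+1)=\kappa_r$, so it happens finitely often.

(ii): We omit the superscript. The reservoirs $r<j$ receive a total mass of $1$, so they never overflow. By (i), $\sum_kf_{j-1}(k)=1$. Choose $k_0\ge1$ with $\sum_{k\ge k_0}f_{j-1}(k)\le\delta_j/2$, and let $\nu_j\le\delta_j/(2k_0)$. Then
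$$\sum_kf_j(k)\le k_0\nu_j+m_j(k_0)+\sum_{k\ge k_0}f_{j-1}(k)\le\kappa_j+\delta_j=\kappa_{j+1}.$$
Hence no reservoir $r>j$ overflows. Conservation in reservoir $j$ gives
$$\sum_kf_j(k)+\sum_ko_j(k)=\kappa_j+1,$$
and the first inequality follows. So does the second, because $o_j(k)\le f_{j-1}(k)$. ∎

**Compressors.** This is where the hypothesis on the weights enters.

**LEMMA 2.2 (compressor).** *Suppose $(\lambda_n)$ is a sequence in $[0,1]$ with*
$$\sum_n(\lambda_{n+p}-\lambda_n)^2=+\infty\qquad\text{for every }p\ge1. \tag{2.2}$$
*Let $(g_n)_{n\ge a}$ be a finitely supported real sequence with $\gamma:=(\sum_ng_n^2)^{1/2}>0$, and let $0<\delta<1$. For every sufficiently large integer $b$, there are a separable Hilbert space $Z$ and linear operators*
$$L_\lambda=(1-\lambda)L_0+\lambda L_1:Z\oplus\mathbb R\to Z\oplus\mathbb R\qquad(0\le\lambda\le1)$$
*of norm at most $1$ such that the recursion*
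$$z_a:=0,\qquad (z_{n+1},\rho_{n+1}):=L_{\lambda_n}(z_n,g_n)$$
*gives $\rho_n=0$ for $a<n<b$ and $\rho_b=(1-\delta)\gamma$.*

*Proof.* Let $F\subset\{a,a+1,\dots\}$ be a finite set with at least two elements that contains the support of $(g_n)$. Regard $H:=L^2([0,1];\mathbb C)$ as a real Hilbert space.

*Claim: There are real numbers $\beta_1,\dots,\beta_M$ such that the functions*
$$\xi_n(\omega):=\prod_{l=1}^M\bigl(1-\lambda_{n+l}+\lambda_{n+l}e^{\mathrm i\beta_l\omega}\bigr)\qquad(n\in F)$$
*have Gram matrix at least $(1-\delta)^2\,\mathrm{Id}$.*

For each of the $q$ pairs $n<m$ in $F$, set $v_{nm}:=(\lambda_{n+l}-\lambda_{m+l})_{l=1}^M\in\mathbb R^M$. By (2.2), $\Lambda:=\min\|v_{nm}\|\to\infty$ as $M\to\infty$. As in Bang's lemma [2], choose the signs in
$$w:=\sum_{n<m}\pm\, v_{nm}/\|v_{nm}\|$$
to maximize $\|w\|$. Reversing one sign cannot increase the norm, so $|\langle w,v_{nm}\rangle|\ge\|v_{nm}\|\ge\Lambda$ for every pair. Put $\beta:=w/\sqrt\Lambda$ and $\phi_n:=\sum_l\beta_l\lambda_{n+l}$. Then
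$$\|\beta\|^2\le q^2/\Lambda,\qquad |\phi_n-\phi_m|\ge\sqrt\Lambda\quad(n\ne m).$$
The error bound for linear interpolation gives $|1-\lambda+\lambda e^{\mathrm i\theta}-e^{\mathrm i\lambda\theta}|\le\theta^2/8$. All factors have modulus at most $1$, so
$$|\xi_n(\omega)-e^{\mathrm i\phi_n\omega}|\le q^2/(8\Lambda).$$
For $n\ne m$, the unit vectors $e^{\mathrm i\phi_n\omega}$ and $e^{\mathrm i\phi_m\omega}$ have inner product $\sin(\phi_n-\phi_m)/(\phi_n-\phi_m)$. Thus the Gram matrix of $(\xi_n)$ tends to the identity as $M\to\infty$, which proves the claim.

By the claim, there is a linear operator $\Pi:H\to\mathbb R^F$ of norm at most $1$ that sends $\xi_n$ to $(1-\delta)$ times the $n$th unit vector. Suppose $b$ is so large that $d_n:=b-n-M-2\ge1$ for all $n\in F$. Set
$$Z:=H^{M+1}\oplus\bigoplus_{n\in F}\mathbb R^{d_n},$$
with coordinates $\psi_1,\dots,\psi_{M+1}\in H$ and $c_{n,l}\in\mathbb R$. Define $L_\lambda(\psi,c,g):=(\psi',c',\rho)$ by
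$$\psi_1':=g\cdot\mathbf 1,\qquad \psi_{l+1}'(\omega):=(1-\lambda+\lambda e^{\mathrm i\beta_l\omega})\psi_l(\omega)\quad(1\le l\le M),$$
$$(c_{n,1}')_{n\in F}:=\Pi\psi_{M+1},\qquad c_{n,l+1}':=c_{n,l}\quad(1\le l<d_n),\qquad \rho:=\sum_{n\in F}\frac{g_n}{\gamma}\,c_{n,d_n}.$$
This operator is affine in $\lambda$. It is an orthogonal sum of operators of norm at most $1$.

By linearity we may follow each input separately. The input $g_n$ becomes $\psi_{M+1}=g_n\xi_n$ at time $n+M+1$. One step later it becomes $c_{n,1}=(1-\delta)g_n$. It contributes to the output only at time $n+M+2+d_n=b$, and its contribution is $(1-\delta)g_n^2/\gamma$. Summing over $n$ finishes the proof. ∎

**REMARK 2.3.** Estimate (2.1) is an instance of Crandall and Tartar's principle [6] that order-preserving, mass-preserving mappings are $L^1$-nonexpansive. Krengel and Lin [12] used mass transport with speed limits to build nonexpansive counterexamples. Prescribing an orbit and then applying Facts 1.2.(i) goes back at least to [9].

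## 3. The counterexamples: General and singular control

**THEOREM 3.1 (general weights).** *Suppose $(\lambda_n)_{n\ge0}$ in $[0,1]$ satisfies (2.2). Then there are nonexpansive mappings $R_0,R_1:\ell_2\to\ell_2$, both fixing $0$, such that*
$$\|R_0x\|<\|x\|\quad\text{and}\quad\|R_1x\|<\|x\|\qquad\text{for all }x\ne0,$$
*and some sequence $x^{(n+1)}=(1-\lambda_n)R_0x^{(n)}+\lambda_nR_1x^{(n)}$ does not converge weakly.*

*Proof. Step 1: The parameters.* We choose leak rates $\nu_j$ and times $0=t_1<t_2<\cdots$ recursively, and write $\tau_j:=t_{j+1}-t_j$. Suppose $\nu_1,\dots,\nu_{j-1}$ and $t_1,\dots,t_j$ are known. Take $\nu_j$ small enough for Lemma 2.1.(ii). If $j\ge2$, require also that $\nu_j\le\delta_{j-1}/(2\tau_{j-1})$. This determines $o_j^j$ and $f_j^j$.

Apply Lemma 2.2 with
$$a:=t_j,\qquad g_{t_j+k}:=\sqrt{o_j^j(k)},\qquad\delta:=\delta_j .$$
The signal has finite support, and its norm satisfies $\gamma_j\ge1-\delta_j$. Choose $b=t_{j+1}$ so large that, in addition,
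$$\tau_j\ge2\qquad\text{and}\qquad\sum_{k<\tau_j}f_j^j(k)\ge\kappa_j-\delta_j/2 .$$
Denote the resulting space and operators by $Z_j$ and $L_{j,\lambda}$. Once $\nu_{j+1}$ has been chosen, we have
$$m_{j+1}^j(\tau_j)\ge\kappa_j-\delta_j/2-\tau_j\nu_{j+1}\ge\kappa_j-\delta_j. \tag{3.1}$$

*Step 2: The reservoirs in Hilbert space.* Let $V:=\bigoplus_{r\ge1}L^2[0,2]$. We use the classical embedding $Jm:=(\mathbf 1_{[0,m_r]})_r$, for which
$$\|Jm-J\tilde m\|^2=\|m-\tilde m\|_1 .$$
Let $S$ be a Hilbert space with orthonormal basis $(e_k)_{k\ge0}$. Let $E\subset V\oplus S$ consist of $0$ and all points $(Jm^j(k),\sqrt{\mu_k}\,e_k)$. Define $G:E\to V\oplus\ell_2$ by $G0:=0$ and
$$G\bigl(Jm^j(k),\sqrt{\mu_k}\,e_k\bigr):=\Bigl(Jm^j(k+1),\ \bigl(\sqrt{o_r^j(k)}\bigr)_{r\ge1}\Bigr).$$
Thus $G(Jm,\sigma)$ performs one reservoir step with input $\|\sigma\|^2$.

The $S$-components $\sigma,\tilde\sigma$ of two points in $E$ are equal or orthogonal, so $\bigl|\|\sigma\|^2-\|\tilde\sigma\|^2\bigr|\le\|\sigma-\tilde\sigma\|^2$. Also, $(\sqrt a-\sqrt b)^2\le|a-b|$. Hence (2.1) shows that $G$ is well defined and nonexpansive. Extend it to $V\oplus S$ by Facts 1.2.(i).

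Let $K$ be the closed convex hull of $E$, with projection $P_K$.

*Claim: If $(u,0)\in K$, then $u=0$.*

Fix $r$ and $\eta>0$. By Lemma 2.1.(i), there is $k_0$ such that $m_r^j(k)\le\eta^2$ for all $j$ and all $k>k_0$. Since $m^j_r(k)\le2$ always, every $(u,\sigma)\in E$ satisfies
$$\|u_r\|\le\eta+2^{1+k_0/2}\sum_{k\le k_0}\langle\sigma,e_k\rangle .$$
This inequality defines a closed convex set, so it holds on $K$. For $\sigma=0$ it gives $\|u_r\|\le\eta$, and the claim follows.

*Step 3: The mappings.* The space
$$X:=V\oplus\bigoplus_{j\ge1}(S\oplus Z_j)$$
is isometric to $\ell_2$. Let $W$ be the shift $We_k:=e_{k+1}$. For $x=(u,(s_j,z_j)_j)$ and $\lambda\in[0,1]$, define $\Phi_\lambda x:=(u',(s_j',z_j')_j)$ successively by
$$\begin{aligned}
\sigma&:=\sum_k\Bigl(\tfrac12\sum_j\langle s_j,e_k\rangle^2\Bigr)^{1/2}e_k,\\
(u',(g_j)_j)&:=GP_K(u,\sigma),\\
(z_j',\rho_j)&:=L_{j,\lambda}(z_j,g_j),\\
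s_j'&:=\rho_{j-1}e_0+2^{-1/2}Ws_j,\qquad\text{where }\rho_0:=0 .
\end{aligned}$$
Then $\Phi_\lambda0=0$ and $\Phi_\lambda=(1-\lambda)\Phi_0+\lambda\Phi_1$.

Write $\Delta$ for the difference of corresponding quantities at two points. The reverse triangle inequality gives $\|\Delta\sigma\|^2\le\frac12\|\Delta s\|^2$. Therefore
$$\begin{aligned}
\|\Delta\Phi_\lambda x\|^2&=\|\Delta u'\|^2+\|\Delta z'\|^2+\|\Delta\rho\|^2+\tfrac12\|\Delta s\|^2\\
&\le\|\Delta u'\|^2+\|\Delta g\|^2+\|\Delta z\|^2+\tfrac12\|\Delta s\|^2\\
&\le\|\Delta u\|^2+\|\Delta\sigma\|^2+\|\Delta z\|^2+\tfrac12\|\Delta s\|^2\le\|\Delta x\|^2 .
\end{aligned}$$

Let $Q$ be the linear operator that fixes $V$ and multiplies the $j$th summand $S\oplus Z_j$ by $1-\delta_j/\tau_j$. Set $R_\lambda:=\Phi_\lambda Q$. These mappings are nonexpansive, fix $0$, and are affine in $\lambda$.

If $x\notin V$, then $\|R_\lambda x\|\le\|Qx\|<\|x\|$. If $x=u\in V\setminus\{0\}$, then $(u,0)\notin K$ by the claim. Since $0\in K$, we get
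$$\|R_\lambda x\|\le\|P_K(u,0)\|<\|x\| .$$

*Step 4: An approximate orbit.* Let $p_j\in X$ have $u=Jm^j(0)$, $s_j=e_0$, and all other components zero. Thus $\|p_j\|^2=1+\kappa_j$. Define
$$y^{(t_j)}:=p_j,\qquad y^{(n+1)}:=\Phi_{\lambda_n}y^{(n)}\quad(t_j\le n<t_{j+1}-1).$$
For $0\le k<\tau_j$, the point $y^{(t_j+k)}$ has the following form:

- $u=Jm^j(k)$ and $s_j=2^{-k/2}e_k$;
- $z_j$ is the state of compressor $j$ at time $t_j+k$, as in Lemma 2.2;
- all other components vanish.

This follows by induction on $k$. At such a point $\sigma=\sqrt{\mu_k}\,e_k$, so $(u,\sigma)\in E$ and $GP_K$ performs step $k$ of run $j$. Only reservoir $j$ overflows. Hence only compressor $j$ receives an input, and its output vanishes before time $t_{j+1}$.

One more step gives $\hat p_j:=\Phi_{\lambda_n}y^{(n)}$, where $n=t_{j+1}-1$. This point has $u=Jm^j(\tau_j)$ and $s_{j+1}=(1-\delta_j)\gamma_je_0$. By (3.1),
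$$\langle\hat p_j,p_{j+1}\rangle=m_{j+1}^j(\tau_j)+(1-\delta_j)\gamma_j\ge1+\kappa_j-3\delta_j .$$
Since $\|\hat p_j\|^2\le1+\kappa_j$ and $\|p_{j+1}\|^2=1+\kappa_j+\delta_j$, we obtain
$$\|\hat p_j-p_{j+1}\|^2\le7\delta_j. \tag{3.2}$$

*Step 5: The true orbit.* Put $x^{(0)}:=p_1$ and $x^{(n+1)}:=R_{\lambda_n}x^{(n)}$. By nonexpansivity,
$$\|x^{(n+1)}-y^{(n+1)}\|\le\|x^{(n)}-y^{(n)}\|+\|Qy^{(n)}-y^{(n)}\|+\|\Phi_{\lambda_n}y^{(n)}-y^{(n+1)}\| .$$
For $t_j\le n<t_{j+1}$, the middle term is at most $2\delta_j/\tau_j$. The last term vanishes unless $n=t_{j+1}-1$, where (3.2) applies. Hence, for all $n$,
$$\|x^{(n)}-y^{(n)}\|\le\sum_j\bigl(2\delta_j+\sqrt{7\delta_j}\bigr)<\tfrac1{10}.$$
Let $h\in V$ be the unit vector whose first component is $\sqrt2\,\mathbf 1_{[0,1/2]}$. For $j\ge2$,
$$\langle y^{(t_j)},h\rangle=0\qquad\text{and}\qquad\langle y^{(t_j+1)},h\rangle=1/\sqrt2 .$$
Consequently $\langle x^{(n)},h\rangle$ does not converge. ∎

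*Proof of Theorem 1.1.(i).* If a real sequence satisfies $\sum_n(\lambda_{n+p}-\lambda_n)^2<+\infty$, then it does so with every multiple of $p$ in place of $p$. So if each coordinate of the weights admitted such a $p$, the weights would be nearly periodic. Hence some coordinate $(\lambda_i^{(n)})_n$ satisfies (2.2). Apply Theorem 3.1 to it, and take $T_i:=R_1$ and $T_l:=R_0$ for $l\ne i$. ∎

For singular control, a direct construction gives more. Recall that $T$ is *strictly nonexpansive* if $\|Tx-Ty\|<\|x-y\|$ whenever $x\ne y$.

**THEOREM 3.2 (singular control).** *Suppose the sequence $(i(n))_{n\ge0}$ in $\{1,\dots,N\}$ is not eventually periodic, and let $0<\eta<1/3$. There are strictly nonexpansive mappings $T_1,\dots,T_N:\ell_2\to\ell_2$ fixing $0$, unit vectors $x^{(0)}$ and $h$, and times $t_j\to\infty$, such that $x^{(n+1)}:=T_{i(n)}x^{(n)}$ satisfies*
$$|\langle x^{(t_j)},h\rangle|\le\eta\qquad\text{and}\qquad\|x^{(t_j+1)}-h\|\le2\eta\qquad\text{for all }j .$$
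*In particular, $(x^{(n)})$ does not converge weakly.*

*Proof.* The tails of $(i(n))$ are pairwise distinct, so they have an accumulation point $(\zeta_k)_{k\ge0}$ in the product topology. We can therefore choose times $t_j$ such that the first mismatches
$$l_j:=\min\{k:i(t_j+k)\ne\zeta_k\}$$
are finite and satisfy $1\le l_1<l_2<\cdots$ and $t_{j+1}>t_j+l_j$.

Take an orthonormal basis $\{e_n,h_k:n,k\ge0\}$ and angles $0=\theta_0<\theta_1<\cdots<\pi/2$ with $\theta_1\ge\pi/2-\eta$. Put $a_k:=\sin\theta_k$ and $b_k:=\cos\theta_k$. Define
$$y_n:=\begin{cases}b_ke_n+a_kh_k&\text{if }n=t_j+k\text{ with }0\le k\le l_j,\\ e_n&\text{otherwise.}\end{cases}$$
The matrix
$$\begin{pmatrix}\alpha_k&0\\ \beta_k&\gamma_k\end{pmatrix}:=\begin{pmatrix}b_{k+1}/b_k&0\\ (b_k^2-b_{k+1}^2)/(b_ka_{k+1})&a_k/a_{k+1}\end{pmatrix}$$
sends $(b_k,a_k)$ to $(b_{k+1},a_{k+1})$, and its transpose does the reverse. Its singular values are thus $1$ and $\alpha_k\gamma_k<1$.

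For each index $i$, let $\Phi_i$ be the orthogonal sum of the following blocks.

(a) For every $k$ with $\zeta_k=i$, with sums over the $j$ such that $l_j>k$:
$$\sum_js_je_{t_j+k}+uh_k\ \longmapsto\ \alpha_k\sum_js_je_{t_j+k+1}+(\beta_k\|s\|+\gamma_ku)h_{k+1}.$$

(b) For every $n$ with $i(n)=i$ that is not of the form $t_j+k$ with $0\le k<l_j$: the linear map sending $y_n$ to $y_{n+1}=e_{n+1}$.

(c) The zero map on the orthogonal complement of these domains.

A block of type (b) involves $h_k$ only if $n=t_j+l_j$ and $k=l_j$. In that case $\zeta_k\ne i$, and $k$ determines $j$. Hence the domains are pairwise orthogonal, and so are the ranges. Each block of type (a) is nonexpansive, because its matrix has nonnegative entries and norm $1$. Thus $\Phi_i$ is nonexpansive, $\Phi_i0=0$, and $\Phi_{i(n)}y_n=y_{n+1}$ for all $n$.

Suppose two distinct points differ only in their $h_k$-coordinates. Then $\Phi_i$ strictly reduces their distance, since each coordinate of the difference is multiplied by $\gamma_k$, $a_k$, or $0$.

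Define $Qe_n:=(1-\eta2^{-n-1})e_n$ and $Qh_k:=h_k$. This operator strictly reduces the distance of every other pair, so $T_i:=\Phi_iQ$ is strictly nonexpansive. With $x^{(0)}:=y_0$, we get
$$\|x^{(n)}-y_n\|\le\sum_m\|Qy_m-y_m\|\le\eta .$$
Take $h:=h_1$. Then $y_{t_j}\perp h$ and $\|y_{t_j+1}-h\|\le\eta$, which gives the result. ∎

## 4. Guaranteeing weak convergence: Nearly periodic weights

**Setting.** In this section the mappings $T_i$ are attracting and the weights are admissible. After a translation, $0\in C$. The iterates are Fejér monotone with respect to $C$; in particular, $\|x^{(n)}\|$ converges. Put
$$d_n:=\max_{i\in I^{(n)}}\|T_ix^{(n)}-x^{(n+1)}\| .$$
Then
$$\epsilon d_n^2\le\sum_i\lambda_i^{(n)}\|T_ix^{(n)}-x^{(n+1)}\|^2=\sum_i\lambda_i^{(n)}\|T_ix^{(n)}\|^2-\|x^{(n+1)}\|^2\le\|x^{(n)}\|^2-\|x^{(n+1)}\|^2 ,$$
and therefore
$$\sum_nd_n^2<+\infty. \tag{4.1}$$

**LEMMA 4.1.** *Suppose $T:D\to D$ is attracting with $T0=0$. Suppose further that $w_j\rightharpoonup y$, $Tw_j\rightharpoonup y'$, and $\|w_j\|-\|Tw_j\|\to0$. Then $\|y\|\le\|y'\|$, and equality implies $y'=y\in\operatorname{Fix}T$.*

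*Proof.* Expand $\|Tw_j-Ty\|^2\le\|w_j-y\|^2$ and pass to the limit. This gives
$$\|y'-Ty\|^2\le\|y'\|^2-\|y\|^2 .$$
In the case of equality of the norms, $y'=Ty$ and $\|Ty\|=\|y\|$. Since $T$ is attracting, $Ty=y$. ∎

The next lemma gives a condition under which equality must hold.

**LEMMA 4.2.** *Suppose a sequence $(w_n)$ in $X$ satisfies*

(a) *$r(k):=\lim_n\langle w_n,w_{n+k}\rangle$ exists for every $k\in\mathbb Z$;*

(b) *$\limsup_{m}\bigl(\|w_{n+1}-w_{m+1}\|^2-\|w_n-w_m\|^2\bigr)\le0$ for every $n$.*

*If $m_j\to\infty$ and $w_{m_j+k}\rightharpoonup y_k$ for every $k\in\mathbb Z$, then $\|y_1\|=\|y_0\|$.*

*Proof.* The function $r$ is positive definite. So there is a Hilbert space $H$, spanned densely by vectors $(u_k)_{k\in\mathbb Z}$ with $\langle u_k,u_l\rangle=r(k-l)$, and an orthogonal operator $U$ with $Uu_k=u_{k+1}$. For finite sums, weak lower semicontinuity gives
$$\Bigl\|\sum_kc_ky_k\Bigr\|\le\lim_j\Bigl\|\sum_kc_kw_{m_j+k}\Bigr\|=\Bigl\|\sum_kc_ku_k\Bigr\| .$$
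Hence $Bu_k:=y_k$ defines a bounded linear operator $B:H\to X$. The vectors $v_n:=U^{-n}B^*w_n$ are bounded and satisfy
$$\langle v_n,u_k\rangle=\langle w_n,y_{n+k}\rangle .$$

Put $\varphi_n(u):=\langle v_n,u\rangle-\frac12\|w_n\|^2$. Taking $m=m_j+n+k$ in (b), and using $\|w_m\|^2\to r(0)$, we find
$$\varphi_n(u_k)\le\varphi_{n+1}(u_k).$$
So $\langle v_n,u_k\rangle$ converges for each $k$, and $v_n\rightharpoonup v$ for some $v\in H$.

The weak closure of $\{u_k\}$ is weakly compact. On it, the weakly continuous functions $\varphi_n$ increase to the weakly continuous function $\langle v,\cdot\rangle-r(0)/2$. By Dini's theorem the convergence is uniform. In particular,
$$\langle w_{n+1},y_1\rangle-\langle w_n,y_0\rangle=\langle v_{n+1}-v_n,u_{-n}\rangle\to0 .$$
Taking $n=m_j$ gives $\|y_1\|^2=\|y_0\|^2$. ∎

*Proof of Theorem 1.1.(ii).* Let $p$ be as in the definition of nearly periodic weights. By admissibility, $I^{(n+p)}=I^{(n)}$ for large $n$. After discarding finitely many steps, this holds for all $n$. For $m\equiv n\pmod p$, we then have
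$$\|A^{(n)}x^{(m)}-x^{(m+1)}\|=\Bigl\|\sum_i(\lambda_i^{(n)}-\lambda_i^{(m)})(T_ix^{(m)}-x^{(m+1)})\Bigr\|\le|\lambda^{(n)}-\lambda^{(m)}|\,d_m. \tag{4.2}$$
Consequently,
$$\|x^{(n+1)}-x^{(m+1)}\|\le\|x^{(n)}-x^{(m)}\|+|\lambda^{(n)}-\lambda^{(m)}|\,d_m. \tag{4.3}$$

Set $w_n:=x^{(np)}$. Fix $k\ge1$ and take $m=n+kp$ in (4.3). The error terms are summable over $n$, by (4.1), near periodicity, and the Cauchy–Schwarz inequality. So $\|x^{(n)}-x^{(n+kp)}\|$ converges. Since the norms converge too, $(w_n)$ satisfies Lemma 4.2.(a). It satisfies (b) by $p$ applications of (4.3), because $d_m\to0$.

By Facts 1.2.(ii), $T:=A^{(p-1)}\cdots A^{(0)}$ is attracting with $\operatorname{Fix}T=C$. By (4.2), $\|Tw_m-w_{m+1}\|\to0$.

Let $y_0$ be a weak cluster point of $(w_n)$. A diagonal argument gives $m_j\to\infty$ with $w_{m_j+k}\rightharpoonup y_k$ for all $k\in\mathbb Z$. Lemma 4.2 yields $\|y_1\|=\|y_0\|$, and then Lemma 4.1 yields $y_0\in C$.

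Discarding further initial steps gives the same conclusion for every residue class modulo $p$. Thus all weak cluster points of $(x^{(n)})$ lie in $C$, and Facts 1.2.(iii) applies. ∎

The last result of this section limits how often any counterexample can stray.

**THEOREM 4.3 (convergence in density).** *Suppose the mappings are attracting with $C\neq\emptyset$, and the weights are admissible and intermittent. Then there is $c\in C$ such that, for every $h\in X$,*
$$\lim_{L\to\infty}\ \sup_m\ \frac1L\sum_{n=m}^{m+L-1}|\langle x^{(n)}-c,h\rangle|=0 .$$

*Proof.* Let $B$ be the closed ball of radius $\|x^{(0)}\|$ in the closed span of the iterates, with the weak topology. The points
$$\omega_n:=(x^{(n+k)},I^{(n+k)})_{k\ge0}$$
form an orbit of the shift on the compact metrizable space $(B\times2^{\{1,\dots,N\}})^{\mathbb N}$. Let $\pi$ be any weak\* limit of averages of the point masses at $\omega_n$, taken over intervals whose lengths tend to infinity. Then $\pi$ is shift invariant and is carried by the cluster points of $(\omega_n)$.

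At such a cluster point $(y_k,I_k)_k$, estimate (4.1) lets us apply Lemma 4.1 to each $T_i$ with $i\in I_k$. Hence $\|y_k\|\le\|y_{k+1}\|$. These bounded Borel functions have equal integrals, so they agree $\pi$-almost everywhere. By Lemma 4.1 again, almost everywhere we have $y_{k+1}=y_k\in\operatorname{Fix}T_i$ for all $k$ and all $i\in I_k$. Intermittency now gives $y_0\in C$.

By Facts 1.2.(iii), the iterates therefore have exactly one weak cluster point $c$ in $C$. Thus $\int|\langle y_0-c,h\rangle|\,d\pi=0$ for every such $\pi$. The integrand is continuous, so the assertion follows by compactness. ∎

## 5. Applications: Concrete controls and weights

We say that weights *guarantee convergence* if $(*)$ converges weakly for all attracting mappings with a common fixed point and all starting points.

**EXAMPLE 5.1 (singular control).** Singular weights are nearly periodic exactly when the order is eventually periodic. By Theorem 1.1, these are exactly the orders that guarantee convergence. (Indices used only finitely often can be discarded.)

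For $N=2$, an order using both mappings in every two consecutive steps is cyclic, so it guarantees convergence. The Thue–Morse order uses both in every three consecutive steps and is not eventually periodic. By Theorem 3.2, it fails for two strictly nonexpansive mappings. Hence finite dimensionality cannot be removed from group I, nor linearity from group II, even under intermittent control.

**EXAMPLE 5.2 (convergent weights can fail).** Let $N=2$, $\gamma>0$, and
$$\lambda_1^{(n)}:=\frac12+\frac{\cos n}{4(n+1)^\gamma}.$$
The control is weighted, and the weights tend to $(\frac12,\frac12)$. For fixed $p\ge1$,
$$\lambda_1^{(n+p)}-\lambda_1^{(n)}=-\frac{\sin(p/2)\sin(n+p/2)}{2(n+1)^\gamma}+O(n^{-\gamma-1}).$$
Here $\sin(p/2)\ne0$, and $\sin^2t+\sin^2(t+1)$ is bounded away from $0$. So these weights guarantee convergence if and only if $\gamma>1/2$.

**EXAMPLE 5.3 (divergent weights can succeed).** Let $N=2$ and $\lambda_1^{(n)}:=\frac12+\frac14\sin(n^{1/3})$. This sequence has every point of $[\frac14,\frac34]$ as a cluster point. Its consecutive differences are $O(n^{-2/3})$, so the weights guarantee convergence.

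**Final remarks.** For admissible intermittent weights, the mappings in Theorem 1.1.(i) cannot all be averaged, by [3, Cor. 3.22]. We have not decided whether they can always be strictly nonexpansive; Theorem 3.2 proves this only for singular control. Part (i) needs no lower bound on the positive weights, but our proof of part (ii) does.

## References

[1] I. Amemiya and T. Ando, *Convergence of random products of contractions in Hilbert space*, Acta Sci. Math. (Szeged), 26 (1965), pp. 239–244.

[2] T. Bang, *A solution of the "plank problem"*, Proc. Amer. Math. Soc., 2 (1951), pp. 990–993.

[3] H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., 38 (1996), pp. 367–426.

[4] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491, 2026.

[5] R. E. Bruck, *On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set*, Israel J. Math., 29 (1978), pp. 1–16.

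[6] M. G. Crandall and L. Tartar, *Some relations between nonexpansive and order preserving mappings*, Proc. Amer. Math. Soc., 78 (1980), pp. 385–390.

[7] J. M. Dye and S. Reich, *Unrestricted iterations of nonexpansive mappings in Hilbert space*, Nonlinear Anal., 18 (1992), pp. 199–207.

[8] L. Elsner, I. Koltracht, and M. Neumann, *Convergence of sequential and asynchronous nonlinear paracontractions*, Numer. Math., 62 (1992), pp. 305–319.

[9] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., 22 (1975), pp. 81–86.

[10] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., 57 (2004), pp. 35–61.

[11] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math., 219 (2017), pp. 271–286.

[12] U. Krengel and M. Lin, *Order preserving nonexpansive operators in $L_1$*, Israel J. Math., 58 (1987), pp. 170–192.

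[13] F. A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math., 67 (1945), pp. 83–93.
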